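# A Short Analysis of Curve Reconstruction from Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cheng, Funke, Golin, Kumar, Poon, and Ramos that their algorithm faithfully reconstructs a smooth closed curve, with probability tending to 1, from locally uniform samples with small uniform noise in the normal direction. The algorithm and the hypotheses are unchanged. The proof recovers all the bounds of the theorem, and it raises the exponent in the bound on the tangent error from 1/48 to 1/24.

## 1 Introduction

In curve reconstruction, one is given points on or near an unknown smooth closed curve $F$ and must return a polygon that resembles it. The polygon is *faithful* if it is homeomorphic to $F$ and its vertices and edge directions converge to the points and tangents of $F$ as the sampling becomes dense.

For samples lying exactly on $F$, Amenta, Bern, and Eppstein [3] gave the first algorithm with such a guarantee, and Dey and Kumar [6] gave the very simple *NN-crust* algorithm. Cheng, Funke, Golin, Kumar, Poon, and Ramos [4] obtained the first guarantee for noisy samples. Their algorithm replaces each sample by the center of a thin rectangle, prunes the centers, and runs NN-crust. It is not told the noise amplitude, which need not decrease with the number of samples. Their analysis takes twenty-five lemmas, and we know of no shorter one.

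Later work studies other estimators. Genovese, Perone-Pacifico, Verdinelli, and Wasserman [8] recover a curve as the medial axis of the support of the samples, for noise with a continuous planar density. Aaron, Cholaquidis, and Cuevas [1] denoise samples from a tube by estimating its boundary. Aizenbud and Sober [2] apply iterated local regression to uniform samples from a tube, with the noise level as a parameter. Several of these estimators converge faster than that of [4], but the results concern different algorithms under different assumptions.

We reprove the main theorem of [4] for its original algorithm and noise model. Four changes shorten the argument.

- Probability is used once, to show that the samples cover the noise band finely. The decompositions into cells and slabs are not needed.
- One projection gives both the rough tangent estimate and the lower bound on the size of the coarse neighborhood.
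- One inequality locates the center of each rectangle. It compares the chosen rectangle with the one along the true normal, and it replaces the rotation argument by which [4] first proves that the estimated normals converge.
- The pruning step is analyzed without comparing the rectangles of different samples. This also improves the tangent bound.

We keep from [4] the order of the steps, the argument that the coarse neighborhood stops growing, and the idea of comparing a center with the midpoint of a chord of the band. The obtuse-angle argument for NN-crust comes from [4, 6]. Covering the support and then arguing deterministically is a standard method in set estimation [1, 5, 8]. The only results that we quote are the Chernoff bound and the classical fact that short normal segments project to their base points.

Sections 2 and 3 recall the model and the algorithm, and Section 4 states the theorem. Section 5 collects the geometry that we need, and Sections 6–10 contain the proof. Section 11 has closing remarks.

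## 2 Sampling and noise model

Let $F$ be a smooth simple closed curve in the plane, with outward unit normal $\nu$. Its *medial axis* is the closure of the set of points having more than one nearest point on $F$. The *local feature size* $f(x)$ is the distance from $x\in F$ to the medial axis, so $f$ is 1-Lipschitz. As in [4], we scale so that $\min f=1$. Put $f_{\max}=\max f$ and $L=\int_F dx/f(x)$.

The input consists of $n$ independent samples of the form $x+a\nu(x)$. Here $x\in F$ has density $1/(Lf(x))$ with respect to arc length, and $a$ is independent of $x$ and uniform in $[-\delta,\delta]$. The algorithm has two constants $\omega>0$ and $\rho\ge5$. Throughout the paper,

$$0\le\delta\le\frac1{25\rho^2}\le\frac1{625}.$$

For a point $p$ at distance less than 1 from $F$, its nearest point on $F$ is written $\tilde p$. The closed disk with center $p$ and radius $t$ is written $D(p,t)$.

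## 3 Algorithm

The following is the algorithm of [4]. Let $k=\lceil\ln^{1+\omega}n\rceil$.

POINT ESTIMATION: Perform three steps for every sample $s$.

1. *Initial disk.* Let $r_s$ be the square root of the radius of the smallest disk centered at $s$ that holds $k$ samples. Set $\mathit{initial}(s)=D(s,r_s)$.
2. *Coarse neighborhood.* Let $R_s$ be the least $R\ge r_s$ for which the samples in $D(s,R)$ fit in a strip of width at most $R/\rho$. Set $\mathit{coarse}(s)=D(s,R_s)$. Let $\mathit{strip}(s)$ be a narrowest strip containing these samples, and let $N_s$ be its normal direction.
3. *Refined neighborhood.* Put $W_s=\min\{\sqrt{r_s},R_s/3\}$. A *candidate* is a slab of width $W_s$ whose middle line passes through $s$ at an angle of at most $\pi/10$ to $N_s$. Cut each candidate perpendicularly to get the shortest rectangle containing all its samples in $\mathit{coarse}(s)$. The length of this rectangle along the slab is its *height*. Let $\mathit{refined}(s)$ be a rectangle of least height, and let $s^*$ be its center.

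PRUNING: Visit the centers in order of decreasing $W_s$. If $s^*$ has not been deleted, select it and delete all later centers within distance $W_s^{1/3}$ of it.

OUTPUT: Run NN-crust on the selected centers. Its first phase joins each point to its nearest neighbor. Its second phase takes each point $v$ with only one edge $vu$ and joins it to the nearest point $u'$ for which $\angle uvu'$ is obtuse.

Ties may be broken arbitrarily.

## 4 Overview of analysis

**Main Theorem** *Let $F$ be a smooth simple closed curve with $\min f=1$. Let $\omega>0$, $\rho\ge5$, and $\delta\le1/(25\rho^2)$, and draw $n$ samples as in Section 2. Suppose that $n$ exceeds a threshold depending only on $L$, $f_{\max}$, $\rho$, and $\omega$. Then, with probability at least $1-O(n^{-\Omega(\ln^\omega n)})$, the algorithm returns a closed polygon with the following properties.*

- *Every vertex $s^*$ satisfies*
$$\|s^*-\tilde s\|\le\Big(\frac{Lf(\tilde s)k}{n}\Big)^{1/8}=O\Big(\Big(\frac{\ln^{1+\omega}n}{n}\Big)^{1/8}f(\tilde s)^{1/4}\Big).$$
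- *Every edge $q^*s^*$ makes an angle with the tangent at $\tilde s$ of at most*
$$9\Big(\frac{Lf_{\max}k}{n}\Big)^{1/24}=O\Big(\Big(\frac{\ln^{1+\omega}n}{n}\Big)^{1/48}f(\tilde s)^{25/24}\Big).$$
- *The polygon is simple, and hence homeomorphic to $F$.*

The right-hand sides are the bounds stated in [4]. As there, the constant in the first one depends on $L$. Our constants in the probability bound depend only on $\omega$. Since $f_{\max}\ge1$, that bound implies the bound $1-O(n^{-\Omega(\ln^\omega n/f_{\max}-1)})$ of [4].

To see the idea, suppose that $F$ is horizontal near $\tilde s$ and that the samples fill the noise band. The vertical candidate gives a rectangle of height $2\delta$, so $\mathit{refined}(s)$ is no taller. Yet $\mathit{refined}(s)$ must contain the chord that its middle line cuts from the band. If this line is tilted by $\alpha$, the chord has length $2\delta\sec\alpha$. The rectangle therefore has no room either to tilt or to slide along the chord. Section 8 repeats this argument with error terms for the bending of $F$ and the gaps between samples. Section 6 bounds the gaps, and Section 7 checks that the vertical slab is a candidate and that the chord lies in $\mathit{coarse}(s)$.

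## 5 Notations and preliminaries

Put

$$\lambda_s=\sqrt{Lf(\tilde s)k/n},\qquad \varepsilon=(Lf_{\max}k/n)^{1/24},$$

so that $\lambda_s\le\varepsilon^{12}$. From now on, $n$ is so large that $2\le k\le n$ and $\varepsilon\le1/(40\rho)\le1/200$.

Let $d$ be the signed distance to $F$, positive outside. It is 1-Lipschitz. Every point at distance less than 1 from $F$ has a unique nearest point on $F$. By Federer [7, Theorem 4.8(12)], this implies that $x$ is the nearest point to $x+t\nu(x)$ whenever $x\in F$ and $|t|<1$. By continuity,

$$d(x+t\nu(x))=t\qquad\text{for }|t|\le1. \tag{1}$$

The *band* $B=\{p:|d(p)|\le\delta\}$ contains all samples, and each $p\in B$ equals $\tilde p+d(p)\nu(\tilde p)$.

The *frame at* $x\in F$ is an orthonormal coordinate system with origin $x$ in which $\nu(x)=(0,1)$. In a given frame we write $p=(p_1,p_2)$ and $Q=[-0.1,0.1]^2$.

The next lemma lists three standard consequences of (1). The appendix proves them.

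**Lemma 5.1** *In the frame at any $x\in F$, the following hold.*

*(i) If $|p_2|\le1/2$, then $|d(p)-p_2|\le p_1^2$.*

*(ii) For all $y\in F$, $\|\nu(x)-\nu(y)\|\le\|x-y\|$.*

*(iii) $F\cap Q$ is the graph of a function $g$ on $[-0.1,0.1]$ with $|g(t)|\le t^2$ and $|g'(t)|\le2|t|$.*

## 6 Samples in disks

Let $\mu$ be the distribution of one sample. We first estimate the mass of a small disk.

**Lemma 6.1** *Let $s\in B$ and $\Lambda=Lf(\tilde s)$. For $p\in B\cap D(s,0.1)$ and $0<t\le0.01$,*

$$30t^2/\Lambda\le\mu(D(p,t))\le14t/\Lambda.$$

*Proof.* The points of $F\cap D(\tilde p,3t)$ are within $1/2$ of $\tilde s$. As $f$ is 1-Lipschitz and $f(\tilde s)\ge1$, the density $1/(Lf)$ lies between $1/(2\Lambda)$ and $2/\Lambda$ there. For a sample $q=x+a\nu(x)$, write

$$q-p=(x-\tilde p)+(a-d(p))\,\nu(\tilde p)+a\,(\nu(x)-\nu(\tilde p)).$$

By Lemma 5.1(ii), the last term has norm at most $\delta\|x-\tilde p\|$.

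Thus $q\in D(p,t)$ whenever $\|x-\tilde p\|\le t/3$ and $|a-d(p)|\le t/3$. These events are independent. The first has probability at least $t/(3\Lambda)$. The second has probability at least $\min\{1,t/(6\delta)\}\ge100t$, and is certain if $\delta=0$. This proves the lower bound.

Conversely, let $q\in D(p,t)$. Then $|a-d(p)|=|d(q)-d(p)|\le t$, so $\|x-\tilde p\|\le2t/(1-\delta)\le3t$. By Lemma 5.1(iii), $F\cap D(\tilde p,3t)$ has length at most $7t$. This proves the upper bound. ◻

Call a sample $s$ *good* if

- (G1) $r_s\le\sqrt{\lambda_s}$, and
- (G2) every point of $B\cap D(s,0.1)$ is within $r_s/100$ of some sample.

We use the Chernoff bound [10, Chapter 4] in the following form. If $X$ is binomial, then $\Pr(X\le m)\le e^{-m/4}$ when $EX\ge2m$, and $\Pr(X\ge m)\le e^{-m/6}$ when $EX\le m/2$.

**Lemma 6.2** *With probability at least $1-O(n^{-\Omega(\ln^\omega n)})$, all samples are good.*

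*Proof.* Condition on one sample $s$, and write $\lambda=\lambda_s$. By Lemma 6.1, the expected number of other samples is at least $15k$ in $D(s,\lambda)$ and at most $0.14k$ in $D(s,\lambda^2/100)$. Apply the Chernoff bound with $m=k$ and $m=k-1$, respectively. Except with probability $O(e^{-k/6})$, we get

$$\lambda/10\le r_s\le\sqrt\lambda .$$

Let $t=\lambda/4000$. Take a maximal family of disjoint disks of radius $t$ with centers in $B\cap D(s,0.1)$. By Lemma 6.1, each has mass at least $ck/n$, where $c=30/4000^2$. So there are at most $n/(ck)$ disks, and each misses all the other samples with probability at most $e^{-ck/2}$. If every disk holds a sample, then by maximality every point of $B\cap D(s,0.1)$ is within $3t<\lambda/1000$ of a sample.

These two events together make $s$ good. A union bound over the samples bounds the failure probability by $O(n^2e^{-ck/2})=O(n^{-\Omega(\ln^\omega n)})$. ◻

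All remaining lemmas are deterministic.

## 7 Coarse neighborhood

In this section and the next, we fix a good sample $s$ and omit the subscripts of $r_s$, $R_s$, and $W_s$. We work in the frame at $\tilde s$, so $s=(0,a)$ with $|a|\le\delta$. By Lemma 5.1(i),

$$|p_2|\le\delta+p_1^2\qquad\text{for every sample }p\in D(s,1/25). \tag{2}$$

**Lemma 7.1** *If $s$ is good, then $6\delta\le R\le1/25$, and the acute angle $\phi$ between $N_s$ and the vertical is less than $\pi/10$.*

*Proof.* Let $R_0=1/(5\rho)\le1/25$, so that $\delta\le R_0^2$. By (2), the samples in $D(s,R_0)$ fit in a strip of width $4R_0^2<R_0/\rho$. By (G1), $r\le\varepsilon^6\le R_0$. Hence $R\le R_0$.

Consider the set

$$K=\{p\in D(s,0.9R):|p_2|\le\delta\}.$$

Each $p\in K$ has $|d(p)|\le\delta+R^2$ by Lemma 5.1(i), so it is within $R^2\le0.04R$ of a point of $B$. By (G2) and $r\le R$, it is within $0.05R$ of a sample. That sample lies in $\mathit{coarse}(s)$, and hence in $\mathit{strip}(s)$, whose width is at most $0.2R$. Therefore the projection of $K$ onto the direction $N_s$ has length at most $0.3R$.

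The set $K$ contains a horizontal segment of length $1.8R$. This gives $\sin\phi\le1/6<\sin(\pi/10)$. It also contains a vertical segment of length $\min\{2\delta,0.9R\}$. This length is thus at most $0.3R/\cos\phi<R/3$, which gives $6\delta\le R$. ◻

## 8 Refined neighborhood

We bound the height of $\mathit{refined}(s)$ from above using the vertical candidate, and from below using two points of $B$ on the middle line. The two bounds nearly agree, and this fixes the position of the center.

**Lemma 8.1** *If $s$ is good, then $\|s^*-\tilde s\|\le W$.*

*Proof.* Put $\eta=r/100$. Since $r\le1$ and $r\le R$, we have $r/3\le W\le1$. We claim that

$$\eta\le0.03W\qquad\text{and}\qquad\delta\eta\le W^2/50. \tag{3}$$

The first inequality is immediate. For the second, either $W=\sqrt r$ and $\eta=W^2/100$, or $W=R/3$ and $\delta\le W/2$ by Lemma 7.1.

Let $2h$ be the height of $\mathit{refined}(s)$. By Lemma 7.1, the vertical slab $|p_1|\le W/2$ is a candidate. So (2) and the minimality of the height give

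$$h\le\delta+W^2/4. \tag{4}$$

Let $\ell$ be the middle line of the candidate that defines $\mathit{refined}(s)$. It contains $s$ and $s^*$. By Lemma 7.1, it makes an angle $\alpha\le\pi/5$ with the vertical. Put $\tau=\tan\alpha$. Then $\tau<3/4$ and $1+\tau^2/3\le\sec\alpha\le5/4$. Set

$$b=\delta-4\delta^2\tau^2\in[0,\delta].$$

Let $p^+$, $m$, and $p^-$ be the points of $\ell$ with second coordinates $b$, $0$, and $-b$. Since $\ell$ passes through $(0,a)$,

$$\|m-\tilde s\|\le\delta\tau,\qquad |p_1^\pm|\le2\delta\tau,\qquad \|p^\pm-s\|\le2.5\,\delta<R/2.$$

Lemma 5.1(i) gives $|d(p^\pm)|\le b+4\delta^2\tau^2=\delta$, so $p^\pm\in B$. By (G2), each of $p^\pm$ has a sample within distance $\eta$. These samples lie in $\mathit{coarse}(s)$ because $\eta<R/2$, and in the candidate because $\eta<W/2$. Hence they lie in $\mathit{refined}(s)$. Projecting them onto $\ell$ shows that $\|p^\pm-s^*\|\le h+\eta$.

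The farther of $p^\pm$ from $s^*$ is at distance $\|s^*-m\|+b\sec\alpha$ from it. Moreover,

$$b\sec\alpha\ge\delta(1+\tau^2/3)-5\delta^2\tau^2\ge\delta+\delta\tau^2/4.$$

Combining these facts with (4), we obtain

$$\|s^*-m\|+\frac{\delta\tau^2}{4}\le\frac{W^2}{4}+\eta. \tag{5}$$

Each term on the left is at most the right-hand side. By (3), it follows that $\|s^*-m\|\le W/2$ and $(\delta\tau)^2\le\delta W^2+4\delta\eta\le W^2/4$. Therefore $\|s^*-\tilde s\|\le\|s^*-m\|+\delta\tau\le W$. ◻

## 9 Homeomorphism

In this section all samples are assumed to be good. We call $\tilde s$ the *foot* of the center $s^*$. Lemma 8.1 and (G1) give

$$\|s^*-\tilde s\|\le W_s\le\lambda_s^{1/4}\le\varepsilon^3. \tag{6}$$

In particular, every center is within $\varepsilon$ of a selected center. We first show that the selected centers are far enough apart for these errors to have little effect on directions.

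**Lemma 9.1** *Any two selected centers $p^*$ and $q^*$ have distinct feet, and the angle between the vectors $q^*-p^*$ and $\tilde q-\tilde p$ is at most $\varepsilon$.*

*Proof.* Let $W=\max\{W_p,W_q\}$. The center selected first has width $W$ and did not delete the other, so $\|q^*-p^*\|>W^{1/3}$. By (6), the two vectors differ by at most $2W\le2\varepsilon^2W^{1/3}<2\varepsilon^2\|q^*-p^*\|$. Hence $\tilde q\ne\tilde p$, and the angle is at most $\sin^{-1}(2\varepsilon^2)\le\varepsilon$. ◻

Fix any selected center $p^*$ and use the frame at $\tilde p$. List the selected centers whose feet lie in $Q$ as $\dots,v_{-1},v_0=p^*,v_1,\dots$, in the left-to-right order of their feet along the graph $F\cap Q$. Let $t_i$ be the first coordinate of the foot of $v_i$.

**Lemma 9.2** *(i) The centers $v_1$ and $v_{-1}$ exist, and $|t_{\pm1}|<4\varepsilon$.*

*(ii) For $i<j$, the angle between $v_j-v_i$ and $(1,0)$ is at most $2\max\{|t_i|,|t_j|\}+\varepsilon<\pi/4$.*

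*Proof.* Let $x=(2\varepsilon,g(2\varepsilon))$, which is a point of $F\cap D(p,0.1)$. Since $p$ is good, some sample $s$ is within $r_p/100\le\varepsilon^3$ of $x$. Then $\|s-\tilde s\|\le\varepsilon^3$ as well. Take a selected center $q^*$ within $\varepsilon$ of $s^*$. By (6) and the triangle inequality along $x,s,\tilde s,s^*,q^*,\tilde q$,

$$\|x-\tilde q\|\le\varepsilon+4\varepsilon^3<2\varepsilon.$$

So $\tilde q$ lies in $Q$ and has first coordinate in $(0,4\varepsilon)$. The same argument applies on the left, which proves (i).

By Lemma 5.1(iii), the chord between the feet of $v_i$ and $v_j$ has slope at most $2\max\{|t_i|,|t_j|\}\le0.2$ in absolute value. Lemma 9.1 now gives (ii). ◻

Let $G$ be the closed polygon that visits the selected centers in the cyclic order of their feet on $F$. By Lemma 9.2(i), it has at least three vertices, and the neighbors of $v_0$ are $v_{\pm1}$. Since $p^*$ was arbitrary, Lemmas 5.1(iii) and 9.2(i) show that every arc of $F$ between consecutive feet has length at most $4.1\varepsilon$. By (6), every edge of $G$ has length at most $5\varepsilon$.

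**Lemma 9.3** *NN-crust returns $G$, and $G$ is simple.*

*Proof.* By Lemma 9.2(ii), any two vectors of the form $v_j-v_i$ with $i<j$ have positive inner product. So $v_1$ is strictly the closest to $v_0$ among the $v_j$ with $j>0$, and $v_{-1}$ is strictly the closest among those with $j<0$. For the same reason, $\angle v_iv_0v_j$ is obtuse exactly when $i$ and $j$ have opposite signs. A selected center outside the list is at distance at least $0.1-2\varepsilon^3>5\varepsilon$ from $v_0$, so it is farther than both $v_{\pm1}$.

Thus the nearest neighbor of $v_0$ is one of $v_{\pm1}$. Given either edge $v_0v_{\pm1}$, the nearest center at an obtuse angle to it is $v_{\mp1}$. This holds at every vertex. So the first phase of NN-crust creates only edges of $G$, at least one at each vertex, and the second phase adds exactly the missing ones.

Finally, suppose that an edge $e$ of $G$ meets an edge at $v_0$. The endpoints of $e$ are within $10\varepsilon$ of $v_0$. The arc of $F$ corresponding to $e$ is therefore within $15\varepsilon<0.1$ of the origin, so it lies in $Q$. Hence $e=v_iv_{i+1}$ for some $i$. By Lemma 9.2(ii), the first coordinates of the $v_i$ increase strictly. Distinct edges of $G$ can thus meet only at a common endpoint. ◻

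## 10 Finale

*Proof of the Main Theorem.* By Lemma 6.2, all samples are good with the stated probability. Assume that they are. By Lemma 9.3, the output is the simple closed polygon $G$, which is homeomorphic to $F$.

By (6), every vertex satisfies

$$\|s^*-\tilde s\|\le(Lf(\tilde s)k/n)^{1/8}\le L^{1/8}(k/n)^{1/8}f(\tilde s)^{1/4},$$

where we used $f(\tilde s)\ge1$.

For an edge $q^*s^*$, apply Lemma 9.2 with $v_0=s^*$. The angle between the edge and the tangent at $\tilde s$ is at most $2\cdot4\varepsilon+\varepsilon=9\varepsilon$. Once $n$ is so large that $k/n\le(Lf_{\max})^{-2}$, we have

$$9\varepsilon\le9(k/n)^{1/48}\le9(k/n)^{1/48}f(\tilde s)^{25/24}.$$

Neither this condition on $n$ nor those of Section 5 involve $\delta$. ◻

## 11 Conclusion

The guarantees of [4] follow from the two properties (G1) and (G2) by elementary plane geometry. The distribution of the samples enters only through the disk estimates of Lemma 6.1.

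The analysis in [4] also proves, as an intermediate step, that the axis of $\mathit{refined}(s)$ is within $O(W_s)$ of the true normal. We have not reproved this, and the theorem does not need it. A tilt of $\alpha$ moves the midpoint of the chord at most $\delta\tan\alpha$ away from $\tilde s$, and inequality (5) bounds that product directly.

## Appendix

### Proof of Lemma 5.1

(i) By (1), $d(0,-1)=-1$. Since $d$ is 1-Lipschitz and $1+p_2\ge1/2$,

$$d(p)\le\sqrt{p_1^2+(1+p_2)^2}-1\le p_2+\frac{p_1^2}{2(1+p_2)}\le p_2+p_1^2.$$

In the same way, $d(0,1)=1$ gives $d(p)\ge p_2-p_1^2$.

(ii) This inequality appears in Walther [11], and we use a four-ball argument as in Lewicka and Peres [9]. Put $v=\nu(x)+\nu(y)$. By (1), $d$ equals $1$ at $x+\nu(x)$ and $-1$ at $y-\nu(y)$, so $\|v+(x-y)\|\ge2$. Exchanging $x$ and $y$ gives $\|v-(x-y)\|\ge2$. By the parallelogram law,

$$\|v\|^2+\|x-y\|^2\ge4=\|v\|^2+\|\nu(x)-\nu(y)\|^2.$$

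(iii) Let $y\in F\cap Q$. By (i), $|y_2|\le y_1^2$. Then (ii) gives $\|\nu(y)-(0,1)\|\le\|y\|\le1.1|y_1|\le0.11$. So $\nu(y)$ points upward, and the slope of $F$ at $y$ is at most $1.1|y_1|/0.89\le2|y_1|$ in absolute value.

By (i), a vertical segment from the bottom of $Q$ to its top starts inside $F$ and ends outside. Wherever it meets $F$, it crosses transversally from inside to outside, because the normal points upward. It therefore meets $F$ exactly once. This defines $g$, which is differentiable by the implicit function theorem. ◻
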